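# The Last Nat of a Functional Representation: Structure and Complexity on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least conditional entropy $H(Y|Z)$ of a functional representation $Z$ of $(X,Y)$ measures the cost of simulating the channel $p_{Y|X}$ exactly. It is known to exceed the functional information by at most one nat. We study this gap for finite alphabets and inputs of full support. For $n$ i.i.d. copies, we prove that the gap converges to a limit $\kappa$ that does not depend on the input distribution. We also prove that the redundancy of every nonsingular channel is $\frac12\ln(2\pi e nV)+\psi+o(1)$, where $V$ is the conditional variance of the information density and $\psi$ depends on the channel alone. We then show that $\kappa=0$ exactly when the channel is perfectly representable. Finally, for every $\epsilon\in(0,1)$, it is NP-hard to distinguish a perfectly representable rational channel from one whose gap is at least $1-\epsilon$ nats. The known one-nat guarantee is therefore the best possible in polynomial time unless P = NP.

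## I. Introduction

A functional representation of a pair $(X,Y)$ is a random variable $Z$ with
$$I(X;Z)=0\quad\text{and}\quad H(Y|X,Z)=0. \tag{1}$$
Every such $Z$ satisfies $H(Y|Z)=I(X;Y)+I(X;Z|Y)$. We write
$$H^*=\min_Z H(Y|Z),\qquad \Psi=H^*-I(X;Y), \tag{2}$$
and measure information in nats. The quantity $\Psi$ is the excess functional information of Li and El Gamal [2], also called the redundancy. Up to one bit of prefix coding, $H^*$ is the communication needed to simulate the channel exactly with shared randomness. Our asymptotic statements concern $H^*$ itself.

Coban, Shkel and Telatar [1] call a channel *perfectly representable* when $\Psi=0$. They show that this property does not depend on the input distribution, characterize it by operations on the channel matrix, and prove that it is NP-complete to decide. This leaves the question of how much an imperfect channel costs.

The best available answer uses an explicit lower bound $I_F$, the *functional information*, which originates in [2], [4]. Recent work [5]–[7] shows that
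$$I(X;Y)\le I_F\le H^*\le I_F+1, \tag{3}$$
and that the Poisson functional representation meets the upper bound.

For $n$ i.i.d. copies, the redundancy $\Psi_n$ has leading term $\frac12\ln n$ if the channel is nonsingular [3], [4]. It is at most one nat if the channel is singular [5]. Li [7, Cor. 9] proves the sharper bound
$$\Psi_n\le \tfrac12\ln\big(2\pi e(nV+\pi^2/6)\big)-\gamma, \tag{4}$$
where $\gamma$ is Euler's constant and $V=\mathbb E\,\mathrm{Var}(\ln p_{Y|X}(Y|X)\mid Y)$. These bounds locate $\Psi_n$ within a window of constant width. They do not say whether it converges inside that window, when it approaches the lower end, or whether an efficient algorithm can narrow the window.

We answer these three questions for finite alphabets and inputs of full support.

1. The gap $H^*-I_F$ of $n$ copies converges to a number $\kappa\in[0,1]$ that depends only on the channel. The redundancy has a constant term with the same property (Theorem 1).
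2. We have $\kappa=0$ if and only if the channel is perfectly representable (Theorem 2).
3. For every $\epsilon\in(0,1)$, it is NP-hard to distinguish $\Psi=\kappa=0$ from $\kappa\ge\Psi\ge1-\epsilon$, even for singular channels with uniform input (Theorem 3).

The third result strengthens the hardness theorem of [1] to the largest gap that (3) allows. Its proof also shows that the ratio $1-1/e$ obtained in [8] for fixed-length simulation is optimal unless P = NP.

The reduction builds on Feige's work on set cover [9]. Related thresholds are known for minimum entropy set cover [10] and for channel coding [11]. In those problems one good cover or codebook suffices. Here the covers must also average to a prescribed channel. We arrange this by permuting colors, an idea used for the domatic number in [12] and, in cyclic form, in [1].

Section II gives definitions and two lemmas on the lower bound. Section III contains the asymptotic results, Section IV treats computational complexity, and Section V concludes. Proofs are in the appendices.

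## II. Preliminaries

### A. Basic Definitions

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, every input distribution has full support, and the channel matrix $p(y|x)$ has no zero column.

By [1, Lemma 1], it suffices to consider representations given by a random map $F:\mathcal X\to\mathcal Y$. The map is independent of $X$, satisfies $\Pr[F(x)=y]=p(y|x)$, and produces $Y=F(X)$. There are finitely many maps, so the minimum in (2) is attained.

A channel is *singular* if the nonzero entries within each column are equal. This is equivalent to $V=0$. Every perfectly representable channel is singular [1, Lemma 2].

**Definition 1.** Let $\eta(u)=-u\ln u$. The functional information and the *gap* are
$$I_F=\sum_y\int_0^1\eta\big(p_X\{x:p(y|x)>\theta\}\big)\,d\theta,\qquad \Delta=H^*-I_F.$$

This is the definition of $I_F$ in [6] after a change of variable. For a singular channel, $I_F=I(X;Y)$ and hence $\Delta=\Psi$.

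We write $\Psi_n(P)$ and $\Delta_n(P)$ for the values at $n$ i.i.d. copies with input distribution $P$, and $V(P)$ for the single-letter variance in (4).

### B. Flat Variables

The two ends of the gap can be treated together.

**Definition 2.** A finite random variable $Z$ is *flat* for $(X,Y)$ if the channel from $X$ to $(Y,Z)$ is singular. The *cell* of $(y,z)$ is $\{x:p(y,z|x)>0\}$, and $q(y,z)$ is its probability under $p_X$.

Every finite functional representation is flat. If $Z$ is flat, the law of $X$ given $(Y,Z)$ is $p_X$ conditioned on the cell. Therefore $I(X;Y,Z)=\mathbb E[-\ln q(Y,Z)]$.

Let $\tau$ be uniform on $(0,1)$ and independent of everything else. Define the randomized rank
$$U_y(x,\tau)=p_X\{x':p(y|x')>p(y|x)\}+\tau\,p_X\{x':p(y|x')=p(y|x)\},$$
and put $U=U_Y(X,\tau)$.

**Lemma 1.** *We have*
$$I_F=\min_{Z\ \mathrm{flat}}I(X;Y,Z)=\mathbb E[-\ln U]-1.$$
*Moreover, every flat $Z$ satisfies $\mathbb E\big[(\ln(q(Y,Z)/U))_+\big]\le1$.*

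This is a form of the layering argument in [2], [6], [13]. We also need to know what happens near equality. The next lemma says that a representation with a small gap rarely separates inputs of equal likelihood.

**Lemma 2.** *Let $F$ be an optimal representation and let $q_y=p_X(F^{-1}(y))$. Given $(F,\tau)$, call $x$ good if, for every $y$,*
$$F(x)=y\iff U_y(x,\tau)<q_y.$$
*Then $\Pr[X\text{ is not good}]\le\sqrt{8\Delta}$. If $x$ and $x'$ are good, $F(x)=y$ and $p(y|x')=p(y|x)$, then $F(x')=y$.*

Both lemmas are proved in Appendix A.

## III. Main Results

### A. The Constant Term

**Theorem 1.** *For every finite channel there is a constant $\kappa\in[0,1]$ such that $\Delta_n(P)\to\kappa$ for every input distribution $P$ of full support. In addition:*

1. *If the channel is singular, then $\Psi_n(P)\to\kappa=\sup_{t,Q}\Psi_t(Q)$, where $t\ge1$ and $Q$ ranges over inputs of full support.*
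2. *If the channel is nonsingular, there is a real constant $\psi$, depending only on the channel, such that*
$$\Psi_n(P)=\tfrac12\ln\big(2\pi e\,nV(P)\big)+\psi+o(1).$$

No lattice condition is imposed, and the matrix may contain zeros. By (4), $\psi\le-\gamma$.

The proof, in Appendix B, hides $t$ coordinates with law $Q$ inside a long input with law $P$ and reveals all the other coordinates. What remains is a representation of the hidden block. For a nonsingular channel, the revealed coordinates account for at least $\frac12\ln\frac{nV(P)}{tV(Q)}$ nats of redundancy, up to a vanishing error. Comparing the two block lengths gives both convergence and independence of the input.

### B. When the Gap Vanishes

**Theorem 2.** *A finite channel has $\kappa=0$ if and only if it is perfectly representable.*

Thus either the gap is zero at every block length, or it is eventually bounded away from zero.

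The substance of the theorem is the nonsingular case, proved in Appendix B. Lemma 2 turns a representation with a small gap into a family of large sets with small pairwise intersections. Exact simulation forces this family to have more members than can fit. This parallels the classical derivation of designs from perfect codes [14].

**Example 1.** Every channel with binary output has $\Delta_1=0$ [2], [6, Prop. 7]. A binary symmetric channel with crossover probability in $(0,\frac12)$ is nonsingular, so it nevertheless has $\kappa>0$.

**Remark 1.** In [6], a representation is called perfect if it attains $I_F$. This is weaker than the notion in [1]. By Theorem 2, the two notions agree once the weaker one is required for long blocks, even up to an error $o(1)$.

There is no positive lower bound on $\kappa$ common to all imperfect channels. The following example shows this by rejection sampling with linear codes, in the spirit of [15].

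**Example 2.** Let $X$ be a uniform affine line in $\mathbb F_q^2$, with $q\ge3$, and let $Y$ be a uniform point on it. The channel is singular and $I(X;Y)=\ln q$. By [1, Thm. 2], a perfect representation would partition the lines into pencils, each consisting of all lines through one point. This is impossible, since any two pencils share a line and no pencil contains every line. Hence $\kappa>0$.

For $n$ copies, the input specifies an $n$-dimensional affine subspace of $\mathbb F_q^{2n}$. Let $Z$ consist of independent uniform matrices $A_j\in\mathbb F_q^{n\times2n}$ and vectors $b_j\in\mathbb F_q^n$, for $j\ge1$. Let $J$ be the first index for which $A_j$ is injective on the subspace. Output the unique point $y$ of the subspace with $A_Jy=b_J$. This point is uniform on the subspace, so the simulation is exact.

The index $J$ is geometric with success probability $\prod_{i\le n}(1-q^{-i})\ge1-\frac1{q-1}$. Given $(Z,J)$, the output has at most $q^n$ possible values. Thus $\Psi_n\le H(J)$ for all $n$, and $\kappa=O(q^{-1}\ln q)$.

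## IV. Computational Complexity

### A. A Gap of One Nat

In this section the input is uniform, and the channel is given as a rational matrix encoded in binary. We say that a column *covers* the rows in which it is nonzero.

**Definition 3.** A channel is *$(d,N)$-regular* if each row has exactly $d$ nonzero entries, all equal to $1/d$, and each column covers a fraction $1/N$ of the rows. Such a channel is

- *resolvable* if its columns split into $d$ classes, each covering every row exactly once;
- *$\delta$-diffuse* if every set $S$ of columns leaves at least a fraction $e^{-|S|/N}-\delta$ of the rows uncovered.

A regular channel is singular and has $I(X;Y)=\ln N$. If it is resolvable, let $Z$ be the class of $Y$. Then $Z$ satisfies (1) and is a function of $Y$, so it is a perfect representation. Diffuse channels are at the other extreme.

**Lemma 3.** *Suppose a $(d,N)$-regular channel is $\delta$-diffuse, with $0<\delta<1$. Every map $f$ with $p(f(x)|x)>0$ for all $x$ satisfies*
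$$H(f(X))\ge\ln N+1-2\delta\ln(e/\delta).$$

Coverage bounds are converted into entropy bounds in a similar way in [7] and [10].

**Lemma 4.** *For every $\delta\in(0,1/e)$ there is an integer $d$ such that it is NP-hard to distinguish resolvable from $\delta$-diffuse $(d,N)$-regular channels. The integer $N$ is part of the input.*

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is an integer $d$ such that, given a $(d,N)$-regular channel with uniform input, it is NP-hard to distinguish the following cases:*

1. *The channel is perfectly representable, so that $\Psi=\kappa=0$.*
2. *The channel satisfies $1-\epsilon\le\Psi\le\kappa\le1$.*

The proofs for this section are in Appendix C.

### B. Optimality of Known Algorithms

The functional information can be evaluated in polynomial time to any fixed precision. The Poisson representation is also easy to generate: draw independent unit exponentials $E_y$ and set $F(x)=\arg\min_yE_y/p(y|x)$. Neither guarantee in (3) can be improved efficiently.

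**Corollary 1.** *Fix $\epsilon\in(0,1)$.*

1. *Unless P = NP, no polynomial-time algorithm returns, for every rational channel with uniform input, an interval of length $1-\epsilon$ containing $H^*$. The same holds for $\Psi$ and for $\kappa$.*
2. *Unless NP = RP, no randomized polynomial-time algorithm samples, for every perfectly representable rational channel with uniform input, a representation $F$ of redundancy at most $1-\epsilon$.*

Now suppose that the sender may use only $N$ messages, together with shared randomness. Following [8], define the *success probability* as one minus the smallest achievable total variation error, taken at the worst input. Oufkir, Fawzi and Berta [8] approximate it within a factor $1-1/e$ by a linear program, and show that this ratio is tight for their program. It is tight for all efficient algorithms.

**Corollary 2.** *For every $\epsilon\in(0,1/e)$, given a rational channel and $N$, it is NP-hard to distinguish success probability $1$ from success probability at most $1-1/e+\epsilon$.*

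## V. Concluding Remarks

Each finite channel has a constant $\kappa$ that gives its limiting cost above the functional information, for every input of full support. The perfectly representable channels of [1] are exactly the zeros of this constant. Its positive values come arbitrarily close to both $0$ and $1$, and locating it in an interval of any fixed length below one is NP-hard.

We have not determined the exact value of $\kappa$ for any imperfect channel. In particular, our arguments do not decide whether the Poisson representation is optimal to within $o(1)$ for the binary symmetric channel.

## Appendix A: Proofs for Section II

Let $\nu$ be the law of $(X,\tau)$, and identify a set $A\subseteq\mathcal X$ with $A\times(0,1)$. For each fixed $y$, the rank $U_y$ is uniform on $(0,1)$ under $\nu$.

Suppose $p_X(A)=q>0$, and put $D=\{U_y<q\}$. Then $\nu(D)=q$ and $\int_D\ln(q/U_y)\,d\nu=q$. The integrand is positive exactly on $D$, so
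$$q-\int_A\ln\frac q{U_y}\,d\nu=\int_{A\triangle D}\Big|\ln\frac q{U_y}\Big|\,d\nu\ \ge0. \tag{5}$$
If $A=\{x:p(y|x)>\theta\}$ for some $\theta$, then $A=D$ and both sides vanish.

**Proof of Lemma 1.** Let $Z$ be flat. Given $(Y,Z)$, the pair $(X,\tau)$ has law $\nu$ conditioned on the cell. The positive part of $\ln(q/U_y)$ has integral $q$ over the whole space, so its mean over a cell of mass $q$ is at most one. This proves the last assertion. It also gives
$$I(X;Y,Z)=\mathbb E[-\ln q(Y,Z)]\ge\mathbb E[-\ln U]-1. \tag{6}$$

Now let $\Theta$ be uniform on $(0,p(Y|X))$ given $(X,Y)$, and let $Z$ be the set $\{x:p(Y|x)>\Theta\}$. For $x\in A$, the probability of $(Y,Z)=(y,A)$ given $X=x$ is the length of the set of $\theta>0$ with $\{x':p(y|x')>\theta\}=A$. For $x\notin A$ it is zero. Hence $Z$ is flat, and $\mathbb E[-\ln q(Y,Z)]=I_F$ by Definition 1. Every cell makes (5) vanish, so (6) is an equality for this $Z$. ∎

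**Proof of Lemma 2.** Put $A_y=F^{-1}(y)$ and $D_y=\{U_y<q_y\}$. Both sets are empty when $q_y=0$. Lemma 1 and (5) give
$$\Delta=1-\mathbb E\ln\frac{q_Y}{U}=\mathbb E\sum_y\int_{A_y\triangle D_y}\Big|\ln\frac{q_y}{U_y}\Big|\,d\nu.$$
Let $\mu=\mathbb E\sum_y\nu(D_y\setminus A_y)$. For $r>0$, the part of $D_y$ on which $\ln(q_y/U_y)\le r$ has measure $q_y(1-e^{-r})\le q_yr$. Since $\sum_yq_y=1$,
$$\Delta\ge\int_0^\mu(\mu-r)\,dr=\mu^2/2.$$
The sets $A_y$ and $D_y$ have equal measure. Therefore
$$\Pr[X\text{ is not good}]\le\mathbb E\sum_y\nu(A_y\triangle D_y)=2\mu\le\sqrt{8\Delta}.$$
The final assertion holds because $U_y(x,\tau)$ depends on $x$ only through $p(y|x)$. ∎

## Appendix B: Proofs for Section III

### A. Three Estimates

Fix a nonsingular channel and an input distribution $P$, and write $V=V(P)>0$. The letter $C$ denotes constants that depend only on the channel and on $P$. Let $\zeta$ be a standard normal variable, with density $\varphi$. Put
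$$\iota(x;y)=\ln\frac{p(y|x)}{p_Y(y)},\qquad S_n=\sum_{i=1}^n\iota(X_i;Y_i).$$

Given $Y^n=y^n$, the summands are independent and uniformly bounded. Denote the conditional mean and variance of $S_n$ by $\mu$ and $\sigma^2$. When $\sigma>0$, the Berry–Esseen theorem gives, for every interval $\mathcal I$,
$$\big|\Pr[(S_n-\mu)/\sigma\in\mathcal I\mid y^n]-\Pr[\zeta\in\mathcal I]\big|\le C/\sigma. \tag{7}$$
As a function of $Y^n$, the variance $\sigma^2$ is a sum of $n$ bounded i.i.d. terms of mean $V$.

**Lemma 5.** *Let $Z$ be flat for $(X^n,Y^n)$, with $I(X^n;Z|Y^n)\le\Psi_n(P)$. Then*
$$R=-\ln q(Y^n,Z)-S_n-\tfrac12\ln n$$
*satisfies $\mathbb E|R|\le C$.*

*Proof.* By (4), $\mathbb ER=I(X^n;Z|Y^n)-\frac12\ln n\le C$. It remains to bound the mean of the negative part of $R$. With $U$ the rank for the $n$-fold channel, write
$$R=\ln(U/q)+\big(-\ln U-S_n-\tfrac12\ln n\big).$$
The negative part of the first term has mean at most one, by Lemma 1.

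For the second term, (7) shows that $S_n$ lies in any unit interval with conditional probability at most $C/\sigma$. Summing over unit intervals, we get for every real $s$
$$P^n\Big\{x^n:\sum_i\iota(x_i;y_i)\ge s\Big\}=\mathbb E\big[e^{-S_n}\mathbf 1\{S_n\ge s\}\mid y^n\big]\le Ce^{-s}/\sigma.$$
Thus $U\le Ce^{-S_n}/\sigma$. The second term is therefore at least $-C$ whenever $\sigma^2\ge nV/2$. The opposite event has probability $O(1/n)$ by Chebyshev's inequality. On that event the second term is at least $-Cn$, because $U\le1$. ∎

**Lemma 6.** *Let $K\ge1$, and let $\xi$ be independent noise, uniform on $[-K/2,K/2]$. Then*
$$\liminf_n\Big(h(S_n+\xi\mid Y^n)-\tfrac12\ln(nV)\Big)\ge-\mathbb E\ln\big(\varphi(\zeta)+C/K\big).$$
*The right side tends to $\frac12\ln(2\pi e)$ as $K\to\infty$.*

*Proof.* Fix $y^n$ with $\sigma\ge K^2$. By (7) and $|\varphi'|\le1$, the conditional density of $G=(S_n-\mu+\xi)/\sigma$ at a point $z$ is
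$$\frac\sigma K\Pr\Big[\Big|\frac{S_n-\mu}\sigma-z\Big|\le\frac K{2\sigma}\ \Big|\ y^n\Big]\le\varphi(z)+\frac CK.$$
Hence
$$h(S_n+\xi\mid y^n)\ge\ln\sigma-\mathbb E\big[\ln(\varphi(G)+C/K)\mid y^n\big].$$
The integrand is bounded and continuous. By (7), its expectation tends to $\mathbb E\ln(\varphi(\zeta)+C/K)$ as $\sigma\to\infty$, uniformly in $y^n$.

By Chebyshev's inequality, $\sigma^2\ge nV-n^{3/4}$ with probability $1-O(n^{-1/2})$. For all remaining $y^n$ we use $h(S_n+\xi\mid y^n)\ge h(\xi)\ge0$. Averaging proves the bound. The limit in $K$ follows by monotone convergence. ∎

**Lemma 7.** *There is a function $g$, with $g(\epsilon)\to0$ as $\epsilon\to0$, with the following property. If $\mathbb EA^2\le1$, $\mathbb E|A'|\le\epsilon$, and $A+A'$ has a bounded density of bounded support, then $h(A+A')\le\frac12\ln(2\pi e)+g(\epsilon)$. The variables $A$ and $A'$ may be dependent.*

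*Proof.* Let $J$ be an integer nearest to $A'/\sqrt\epsilon$. Then $\mathbb E|J|\le2\sqrt\epsilon$. The geometric distribution maximizes entropy on the nonnegative integers for a given mean, so $H(J)\le H(|J|)+\Pr[J\ne0]\ln2$ tends to zero uniformly with $\epsilon$.

The variable $A+A'-\sqrt\epsilon J$ has second moment at most $(1+\sqrt\epsilon)^2$. Consequently,
$$h(A+A')\le H(J)+h(A+A'-\sqrt\epsilon J\mid J)\le H(J)+\tfrac12\ln\big(2\pi e(1+\sqrt\epsilon)^2\big).$$
∎

### B. Proof of Theorem 1

Let $\Phi_n(P)$ be the minimum of $I(X^n;Z|Y^n)$ over one of two classes: functional representations, or flat variables. The argument applies to both. For the first class $\Phi_n=\Psi_n$. For the second, $\Phi_n=\Psi_n-\Delta_n$ by Lemma 1.

Fix inputs $P,Q$ of full support and an integer $t$. Let $Z$ be a finite minimizer for $\Phi_n(P)$.

*Part I. Hiding a block with law $Q$.*

Put $\rho=\min_xP(x)$ and $m=\lfloor\sqrt n\rfloor$. Using fresh independent randomness, mark each coordinate $i\le m$ with probability $\rho\,Q(X_i)/P(X_i)$. The marks are i.i.d. with probability $\rho$, and a marked coordinate has law $Q$.

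Let $B$ be the set of the first $t$ marked coordinates, or the empty set if there are fewer than $t$. Then $\Pr[B\neq\emptyset]\to1$. Set $W=(B,X_{B^c})$. Since $W-X^n-(Y^n,Z)$ is a Markov chain,
$$\Phi_n(P)=I(W;Z|Y^n)+I(X^n;Z|Y^n,W). \tag{8}$$

Condition on a value $w$ of $W$ with $B\ne\emptyset$. The pairs $(X_i,Y_i)$, $i\in B$, are i.i.d. with input law $Q$ and are independent of $Y_{B^c}$. Hence
$$I(X^n;Z|Y^n,W=w)=I(X_B;Y_{B^c},Z\mid Y_B,W=w). \tag{9}$$

If $Z$ is flat, then $(Y_{B^c},Z)$ is flat for $(X_B,Y_B)$, since deleting rows preserves singularity. If $Z$ is a functional representation, then it remains independent of $X_B$, and together with $X_B$ it determines $Y_B$. For either class, (9) is at least $\Phi_t(Q)$. Thus
$$\liminf_n I(X^n;Z|Y^n,W)\ge\Phi_t(Q). \tag{10}$$

For a singular channel, (8) and (10) give $\liminf_n\Psi_n(P)\ge\Psi_t(Q)$ for all $t$ and $Q$. So $\Psi_n(P)=\Delta_n(P)$ converges to $\sup_{t,Q}\Psi_t(Q)$, which is at most one by (3). From now on the channel is nonsingular.

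*Part II. The information in the revealed coordinates.*

The information density $\iota$ is still the one defined by $P$. Let $\bar\iota(y)$ be the conditional mean of $\iota(X;y)$ given $Y=y$ when the input has law $Q$. Put
$$D=\sum_{i\in B}\big(\iota(X_i;Y_i)-\bar\iota(Y_i)\big),\qquad \tilde S=S_n-D.$$
Then $\tilde S$ is a function of $(W,Y^n)$. Given $B$, the terms of $D$ are i.i.d. with mean zero. Each has variance $V(Q)$, because $\iota(x;y)-\ln p(y|x)$ depends only on $y$. Hence $\mathbb ED^2\le tV(Q)$.

Take $\xi$ as in Lemma 6, with $K=t^{1/4}$. By data processing,
$$I(W;Z|Y^n)\ge h(\tilde S+\xi\mid Y^n)-h(\tilde S+\xi\mid Y^n,Z). \tag{11}$$

In the first entropy, condition further on the inputs and marks in the first $m$ coordinates. The only unknown part of $\tilde S$ is then $\sum_{i>m}\iota(X_i;Y_i)$. Since $(n-m)/n\to1$, Lemma 6 gives
$$\liminf_n\Big(h(\tilde S+\xi\mid Y^n)-\tfrac12\ln\big(2\pi e\,nV(P)\big)\Big)\ge-\epsilon_t, \tag{12}$$
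where $\epsilon_t\to0$ as $t\to\infty$.

In the second entropy we may add any function of $(Y^n,Z)$. With $R$ as in Lemma 5,
$$\tilde S+\xi+\ln q(Y^n,Z)+\tfrac12\ln n=-D+(\xi-R).$$
We have $\mathbb E|\xi-R|\le t^{1/4}+C$. Divide by $\sqrt{tV(Q)}$ and apply Lemma 7. Uniformly in $n$, this gives
$$h(\tilde S+\xi\mid Y^n,Z)\le\tfrac12\ln\big(2\pi e\,tV(Q)\big)+\epsilon_t', \tag{13}$$
where $\epsilon'_t\to0$.

*Part III. Comparing block lengths.*

Let $a_n(P)=\Phi_n(P)-\frac12\ln(2\pi e\,nV(P))$. Combining (8) and (10)–(13),
$$\liminf_na_n(P)\ge a_t(Q)-\epsilon_t-\epsilon_t'. \tag{14}$$
Letting $t\to\infty$ yields $\liminf_na_n(P)\ge\limsup_ta_t(Q)$.

Taking $Q=P$ shows that the limit exists. Exchanging $P$ and $Q$ shows that it does not depend on the input. It is bounded above by (4), and bounded below by (14) with any fixed $t$.

For functional representations, the limit is $\psi$. Subtracting the limit for flat variables gives the limit $\kappa$ of $\Delta_n$. It lies in $[0,1]$ by (3). ∎

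### C. Proof of Theorem 2

If the channel is perfectly representable, independent copies of a perfect representation give $\Psi_n=0$ for every $n$, so $\kappa=0$. If it is singular but not perfectly representable, Theorem 1 gives $\kappa\ge\Psi_1(P)>0$.

Suppose the channel is nonsingular. There are inputs $a_0,a_1$ and an output $b$ with
$$0<\beta:=p(b|a_0)<\alpha:=p(b|a_1).$$
Fix $\beta'\in(\beta,\alpha)$ and put $r=\lceil4/\beta\rceil$. Choose a positive integer $u$ such that
$$(4/\beta)(\beta')^u\le\alpha^u/4. \tag{15}$$
By the law of large numbers, we can then choose an integer $T\ge r^2u$ with
$$\Pr\big[\beta T/2\le u+\mathrm{Bin}(T-u,\beta)\le\beta'T\big]\ge\tfrac12. \tag{16}$$

Let $n\ge T$, and let $F$ be an optimal representation of $(X^n,Y^n)$. For each $u$-subset $S$ of $\{1,\dots,T\}$, let $x^S$ be the input word with $a_1$ on $S$, with $a_0$ on the other first $T$ coordinates, and with $X_i$ in every coordinate $i>T$. For an output word $y$, put $E(y)=\{i\le T:y_i=b\}$.

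Call $S$ *active* if the word $y=F(x^S)$ satisfies
$$S\subseteq E(y)\quad\text{and}\quad\beta T/2\le|E(y)|\le\beta'T.$$
Given $x^S$, the word $F(x^S)$ has exactly the law of the channel output. By (16), each $S$ is active with probability at least $\alpha^u/2$.

We claim that if all the words $x^S$ are good in the sense of Lemma 2, then at most a fraction $\alpha^u/4$ of the sets $S$ are active.

Let $y=F(x^S)$ with $S$ active. For every $u$-subset $S'\subseteq E(y)$, the inputs $x^{S'}$ and $x^S$ give $y$ the same likelihood. Indeed, they agree outside $E(y)$, and both contribute $\alpha^u\beta^{|E(y)|-u}$ on $E(y)$. Lemma 2 therefore gives $F(x^{S'})=y$. It follows that two distinct outputs $y,y'$ of active sets satisfy $|E(y)\cap E(y')|<u$.

If there were $r$ such outputs, the union of their sets $E(y)$ would have size at least
$$\frac{r\beta T}2-\binom r2u\ \ge\ 2T-\frac T2\ >\ T,$$
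which is impossible. Hence there are at most $r-1<4/\beta$ of them. Each is the output of at most $\binom{|E(y)|}u\le(\beta')^u\binom Tu$ active sets. The claim now follows from (15).

The expected fraction of active sets is at least $\alpha^u/2$. By the claim, some $x^S$ fails to be good with probability at least $\alpha^u/4$.

The first $T$ inputs are independent of $F$, $\tau$ and the remaining inputs. They equal each of the patterns used above with probability $\pi_0=P(a_1)^uP(a_0)^{T-u}$. By Lemma 2,
$$\sqrt{8\Delta_n(P)}\ \ge\ \Pr[X^n\text{ is not good}]\ \ge\ \pi_0\sum_S\Pr[x^S\text{ is not good}]\ \ge\ \frac{\pi_0\alpha^u}4.$$
The right side is positive and does not depend on $n$. Thus $\kappa>0$. ∎

## Appendix C: Proofs for Section IV

**Proof of Lemma 3.** Put $u_y=N\Pr[f(X)=y]$. Then $0\le u_y\le1$ and $\sum_yu_y=N$. For $u\in[0,1]$ we have $\eta(u)=\int_0^1\frac{\min(u,s)}s\,ds-u$. Hence
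$$H(f(X))-\ln N=\frac1N\sum_y\eta(u_y)=\int_0^1\frac1{Ns}\sum_y\min(u_y,s)\,ds-1.$$
Fix $s$, and let $S=\{y:u_y>s\}$ and $\lambda=|S|/N$. A row not covered by $S$ is mapped outside $S$, so
$$\frac1N\sum_y\min(u_y,s)=s\lambda+\Pr[f(X)\notin S]\ge s\lambda+e^{-\lambda}-\delta\ge s-s\ln s-\delta.$$
Discarding the nonnegative contribution of $s<\delta$ gives
$$H(f(X))-\ln N\ge\int_\delta^1\Big(1-\ln s-\frac\delta s\Big)ds-1=1-2\delta\ln(e/\delta).$$
∎

**Proof of Lemma 4.** We use two known results.

- *Gap 3-coloring* [12]. There is $\delta_0>0$ for which the following is NP-hard. Given a 5-regular graph, decide whether it is 3-colorable or every 3-coloring leaves at least a fraction $\delta_0$ of its edges monochromatic.
- *Parallel repetition* [16]. If a two-prover one-round game has value at most $1-\delta_1$, then its $\ell$-fold repetition has value at most $e^{-c\ell}$. The constant $c>0$ depends only on $\delta_1>0$ and the sizes of the answer sets.

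Let $(\mathcal V,\mathcal E)$ be a 5-regular graph. In the basic game, the verifier chooses a uniform edge and a uniform endpoint of it. One prover receives the edge and assigns distinct colors to its ends. The other receives the endpoint and assigns it a color. They win if they agree on that endpoint. On a no instance, the value is at most $1-\delta_0/2$. Fix $\ell$, depending only on $\delta$, so that the repeated game then has value at most $\delta^3$.

*Part I. The channel.*

For $v\in\mathcal V^\ell$, let $\Gamma(v)$ be the set of the $5^\ell$ tuples $\mathbf e\in\mathcal E^\ell$ with $v_i\in\mathbf e_i$ for every $i$. By regularity, the repeated game chooses $v$ uniformly and then $\mathbf e$ uniformly from $\Gamma(v)$.

An output is a pair $(\mathbf e,a)$, where $\mathbf e\in\mathcal E^\ell$ and $a$ is one of the $6^\ell$ answers to $\mathbf e$. When $\mathbf e\in\Gamma(v)$, write $a|_v\in\{1,2,3\}^\ell$ for the colors that $a$ gives to $v$.

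An input is a pair $(v,\phi)$, where $v\in\mathcal V^\ell$ and $\phi$ is any map from $\{1,2,3\}^\ell$ to $\Gamma(v)$. Define
$$p\big((\mathbf e,a)\mid(v,\phi)\big)=6^{-\ell}\,\mathbf 1\{\mathbf e\in\Gamma(v)\text{ and }\phi(a|_v)=\mathbf e\}.$$

In a fixed row, each color tuple $c$ determines $\mathbf e=\phi(c)$ and has $2^\ell$ extensions to an answer $a$. So the row has $d=6^\ell$ nonzero entries. A fixed column covers a fraction $(2/|\mathcal V|)^\ell5^{-\ell}=|\mathcal E|^{-\ell}$ of the rows. The channel is therefore $(d,N)$-regular with $N=|\mathcal E|^\ell$. Since $\ell$ is constant, it can be written down in polynomial time.

*Part II. A proper coloring gives a resolvable channel.*

Let $\chi$ be a proper 3-coloring. For each output $(\mathbf e,a)$ and each $i$, there is a unique permutation $\pi_i$ of the colors such that $a_i$ agrees with $\pi_i\circ\chi$ on $\mathbf e_i$. Classify outputs by $(\pi_1,\dots,\pi_\ell)$. This gives $6^\ell$ classes.

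Fix a class and a row $(v,\phi)$. An output of this class covers the row exactly when
$$\mathbf e=\phi\big(\pi_1(\chi(v_1)),\dots,\pi_\ell(\chi(v_\ell))\big).$$
This determines $\mathbf e$, and the class then determines $a$. Each class therefore covers each row exactly once.

*Part III. A no instance gives a diffuse channel.*

Let $S$ be a set of outputs and put $\lambda=|S|/N$. The required bound is trivial if $\lambda=0$. It is also trivial if $\lambda\ge1/\delta$, since then $e^{-\lambda}\le\delta$. Assume $0<\lambda<1/\delta$.

Put $S_{\mathbf e}=\{a:(\mathbf e,a)\in S\}$, so that $\mathbb E|S_{\mathbf e}|=\lambda$. For a color tuple $c$, let $r_{v,c}$ be the fraction of $\mathbf e\in\Gamma(v)$ for which some $a\in S_{\mathbf e}$ has $a|_v=c$. Set
$$\lambda_v=\sum_cr_{v,c},\qquad r_v=\max_cr_{v,c}.$$
Each answer has only one restriction to $v$, so $\mathbb E\lambda_v\le\lambda$.

Given $v$, the values $\phi(c)$ are independent and uniform on $\Gamma(v)$. Using $1-r\ge e^{-r}(1-r^2)$ on $[0,1]$, the probability that the row is uncovered is
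$$\prod_c(1-r_{v,c})\ \ge\ e^{-\lambda_v}\Big(1-\sum_cr_{v,c}^2\Big)\ \ge\ e^{-\lambda_v}-r_v.$$
The last step uses $\sum_cr_{v,c}^2\le\lambda_vr_v$ and $\lambda_ve^{-\lambda_v}\le1$. By Jensen's inequality, the uncovered fraction of all rows is at least $e^{-\lambda}-\mathbb Er_v$.

To bound $\mathbb Er_v$, consider the following strategy in the repeated game. The vertex prover answers with a tuple $c_v$ that maximizes $r_{v,c}$. The edge prover answers uniformly from $S_{\mathbf e}$ when this set is nonempty.

Let $\mathcal A$ be the event that some $a\in S_{\mathbf e}$ has $a|_v=c_v$. Then $\Pr[\mathcal A]=\mathbb Er_v$. By the Cauchy–Schwarz inequality, the provers win with probability at least
$$\mathbb E\Big[\frac{1}{|S_{\mathbf e}|};\mathcal A\Big]\ \ge\ \frac{\Pr[\mathcal A]^2}{\mathbb E|S_{\mathbf e}|}=\frac{(\mathbb Er_v)^2}\lambda.$$
This is at most $\delta^3$, so $\mathbb Er_v\le\sqrt{\lambda\delta^3}\le\delta$. The channel is $\delta$-diffuse. ∎

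**Proof of Theorem 3.** Apply Lemma 4 with $\delta$ so small that $2\delta\ln(e/\delta)\le\epsilon$. A resolvable channel is perfectly representable. For a diffuse channel, Lemma 3 applies almost surely to the map $F$ of any representation, so $\Psi\ge1-\epsilon$. Theorem 1 gives $\Psi\le\kappa\le1$. ∎

**Proof of Corollary 1.** For the first part, apply Theorem 3 with $\epsilon/2$. Since $H^*=\ln N+\Psi$, an interval of length $1-\epsilon$ for any of the three quantities distinguishes the two cases.

For the second part, apply Lemma 4 with $2\delta\ln(e/\delta)\le\epsilon/4$. Run the supposed sampler within its time bound. Reject unless it returns a map $f$ with $p(f(x)|x)>0$ for every $x$. For any such map, the excess $H(f(X))-\ln N$ is nonnegative.

On a yes instance, the excess has mean at most $1-\epsilon$. By Markov's inequality, it is at most $1-\epsilon/2$ with probability at least $\epsilon/2$. On a no instance, it is always at least $1-\epsilon/4$, by Lemma 3. Computing the excess to within $\epsilon/10$ and repeating $O(1/\epsilon)$ times solves an NP-hard problem with one-sided error. Hence NP = RP. ∎

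**Proof of Corollary 2.** Apply Lemma 4 with $\delta=\epsilon$. In a resolvable channel each class has $N$ columns. The parties share a uniform class, and the sender names its unique column covering the input. This simulates the channel exactly.

For a diffuse channel, absorb the decoder's randomness into the shared randomness. For each value of the latter, the decoder can produce at most $N$ outputs. These leave at least a fraction $1/e-\epsilon$ of the rows uncovered. By averaging, there is an input for which the simulated output lies outside the support of its row with probability at least $1/e-\epsilon$. The total variation error at that input is at least $1/e-\epsilon$. ∎
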